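# Absolute Expediency without the Imitative Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker with finitely many strategies and bounded payoffs observes his own outcome and those of n individuals who face the same problem. For n = 1, Morales (2002) characterised the absolutely expedient rules that are continuous and imitative, that is, that leave the probabilities of unobserved strategies unchanged. We remove both restrictions. We characterise all absolutely expedient rules for every n under common events, and for n = 1 under independent events. The two characterisations differ, and the linearity conjectured by Morales fails under independent events. We also determine how much observation can accelerate expedient learning. The supremum, over strategy sets, initial behaviours, environments and populations, of the ratio of an expedient rule's gain to that of Cross' rule is of order $n^2$ under common events and is $2^{n+O(\log n)}$ under independent events. For Morales' rules the ratio never exceeds one.

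## 1 Introduction

One way to choose among the many models of learning is to ask which rules can be trusted in every decision problem. A rule is *absolutely expedient* if it raises the decision maker's expected payoff from one period to the next whenever the strategies are not all equally good. The notion comes from Lakshmivarahan and Thathachar (1973). For an individual who observes only his own payoff, Börgers, Morales and Sarin (2004) showed that such rules are modifications of the rule of Cross (1973). Oyarzun (2014) completed the characterisation by writing the expected gain as a quadratic form.

Morales (2002) let the decision maker also observe one member of a population. He showed that a continuous imitative rule is expedient exactly when it shifts probability between the played and the sampled strategy in positive proportion to their payoff difference. The answer is the same whether individuals face a common state of Nature or independent ones. He left the characterisation without the imitative assumption open, and conjectured that linearity in payoffs would remain its distinguishing feature.

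This paper solves that problem. Under common events we do so for any number n of observed individuals. The expected movement of an expedient rule is linear in expected payoffs, and we describe exactly which linear maps occur (Proposition 3 and Theorem 1). Under independent events, with one observed individual, an expedient rule is affine in the own payoff whenever the played and sampled strategies differ. Its coefficients, however, may depend on the sampled payoff in a nonlinear and even discontinuous way (Theorem 2). Morales' theorem follows as a special case.

We then ask what the wider class achieves. Cross' rule ignores the population, yet it gains at least as much as each of Morales' rules in every environment. No expedient rule that ignores the population gains more than twice as much as Cross' rule. With n observations, the largest possible factor is of order $n^2$ under common events and is $2^{n+O(\log n)}$ under independent events (Theorem 3). The upper bounds hold for every strategy set and every completely mixed initial behaviour. The lower bounds use initial behaviours in which some strategies are rare.

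The route through unbiased rules is that of Börgers et al. (2004) and Morales (2002). The use of quadratic forms is due to Oyarzun (2014), whose problem is the case n = 0 of Theorem 1. Schlag (1998, 1999) studies imitation of one or two others in a population whose members all revise their pure strategies. Oyarzun and Ruf (2009) study imitation under a criterion based on stochastic dominance. Here the criterion is the expected payoff of a single individual, and the population need not resemble his behaviour.

Section 2 describes the model and Section 3 defines expediency. Section 4 gives the characterisations, and Section 5 the bounds on speed. Section 6 concludes. Proofs are collected in the Appendix.

## 2 Framework

The strategy set $S$ is finite, with at least two elements. We write $e_s$ for the unit vectors of $\mathbb R^S$, $\mathbf 1$ for the vector of ones, and $\delta_z$ for the point mass at $z$.

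**Definition 1** *An* environment *is a probability distribution $P$ of a payoff vector $X\in[0,1]^S$.*

Let $\mu_s$ be the distribution of $X_s$ and $\pi_s$ its mean. The environment is *trivial* if the vector $\pi$ is constant. Today the decision maker draws his strategy $s$ from a given $\sigma\in\Delta(S)$.

**Assumption 1.** *$\sigma_s>0$ for all $s\in S$.*

He also observes $n\ge0$ individuals. Their strategies $t=(t_1,\dots,t_n)$ are drawn from a *population state* $\theta\in\Delta(S)$, independently of each other and of $s$. Thus $t$ has probability $\theta^t=\prod_i\theta_{t_i}$. Let $T(t)=\{t_1,\dots,t_n\}$, and for $z\in[0,1]^S$ let $z_t=(z_{t_1},\dots,z_{t_n})$. His payoff $x$ and the sampled payoffs $y=(y_1,\dots,y_n)$ arise in one of two ways.

(a) *Common Events Condition*: one vector $X$ is drawn from $P$, independently of $(s,t)$, and $x=X_s$, $y=X_t$.

(b) *Independent Events Condition*: given $(s,t)$, the payoffs $x,y_1,\dots,y_n$ are independent, with distributions $\mu_s,\mu_{t_1},\dots,\mu_{t_n}$.

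**Definition 2** *A* learning rule *is a Borel function $L:S\times[0,1]\times S^n\times[0,1]^n\to\Delta(S)$.*

The vector $L(s,x,t,y)$ is tomorrow's behaviour.

**Assumption 2.** *$L$ is unchanged when the pairs $(t_i,y_i)$ are reordered.*

This is only a normalisation. It is vacuous for $n\le1$, and averaging a rule over all orderings does not change its expectation.

For $n=1$, a rule is *imitative* if $L(s,x,t,y)_r=\sigma_r$ whenever $r\ne s,t$. We assume neither this property nor continuity.

## 3 Expediency

Given a rule, an environment, a population state and one of the two conditions, the expected movement and the expected gain are

$$f=\mathbb E[L(s,x,t,y)]-\sigma,\qquad g=\pi\cdot f .$$

The coordinates of $f$ sum to zero, so a constant may be subtracted from $\pi$ in the formula for $g$.

**Definition 3** *A rule is* (absolutely) expedient *if $g>0$ for every non-trivial environment and every population state.*

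The standard example is Cross' rule, $L=\sigma+x(e_s-\sigma)$. Its gain is

$$V(\pi)=\sum_s\sigma_s(\pi_s-\sigma\cdot\pi)^2=\sum_{\{r,s\}}\sigma_r\sigma_s(\pi_r-\pi_s)^2, \tag{1}$$

where the last sum runs over unordered pairs.

## 4 Expedient Rules

We begin with the behaviour of a rule in trivial environments.

**Definition 4** *A rule is* unbiased *if $f=0$ for every trivial environment and every population state.*

**Proposition 1** *Under either condition and for every $n$, an expedient rule is unbiased.*

As in Börgers et al. (2004), we perturb the probabilities of payoffs instead of the payoffs themselves. This makes continuity unnecessary.

**Definition 5** *An $S\times S$ matrix $M$ is* balanced *if all its rows and columns sum to zero. A balanced matrix, symmetric or not, is* definite *if $v\cdot Mv>0$ for all non-constant $v\in\mathbb R^S$. It is* semidefinite *if $v\cdot Mv\ge0$ for all $v$.*

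Consider first common events.

**Proposition 2** *Under the Common Events Condition, $L$ is unbiased if and only if there are balanced matrices $M_t$ and $\mathbb R^S$-valued functions $A_{s,t}$, with $\sum_s\sigma_sA_{s,t}=0$, such that for all $s$, $t$ and $z\in[0,1]^S$,*

$$L(s,z_s,t,z_t)=\sigma+A_{s,t}(z_t)+\frac{z_s}{\sigma_s}M_te_s . \tag{2}$$

*In that case $f=M(\theta)\pi$, where $M(\theta)=\sum_t\theta^tM_t$.*

Formula (2) covers every observation that can occur under common events. The terms $A_{s,t}$ may be nonlinear, but they cancel on average. Since $L$ must be a probability distribution, not all matrices can appear.

**Proposition 3** *Let $(M_t)$ be a family of balanced matrices that is invariant under reordering of $t$. It belongs to some rule of the form (2) if and only if, for every $t$,*

$$\sum_s|M_t(r,s)|\le2\sigma_r\ \text{ for all } r\in S,\qquad \sum_r|M_t(r,s)|\le2\sigma_s\ \text{ for all } s\notin T(t). \tag{3}$$

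Thus observing a strategy lifts the constraint on its column. The reaction to its payoff is no longer limited by how seldom the decision maker plays it himself.

**Theorem 1** *Under the Common Events Condition, for every $n$, a rule is expedient if and only if it has the form (2) and $M(\theta)$ is definite for every $\theta\in\Delta(S)$. For $n=1$, the last requirement says that each $M_t$ is definite.*

We turn to independent events with $n=1$, so that $t\in S$ and $y\in[0,1]$.

**Proposition 4** *Let $n=1$. Under the Independent Events Condition, $L$ is unbiased if and only if, for every $t$:*

*(i) $L(s,x,t,y)$ is affine in $x$, for all $s\ne t$ and all $y$;*

*(ii) $\sum_s\sigma_s[L(s,x,t,y)+L(s,y,t,x)]=2\sigma$ for all $x,y$.*

*In that case, let $M_t(y)$ be the balanced matrix whose column $s\ne t$ is $\sigma_s[L(s,1,t,y)-L(s,0,t,y)]$. Then*

$$f=\sum_t\theta_t\Big(\int M_t(y)\,d\mu_t(y)\Big)\pi . \tag{4}$$

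**Theorem 2** *Let $n=1$. Under the Independent Events Condition, a rule is expedient if and only if, for every $t$, it satisfies (i), (ii) and the following:*

*(iii) $M_t(y)$ is definite for $0<y<1$;*

*(iv) $M_t(0)$ and $M_t(1)$ are semidefinite, and their sum is definite;*

*(v) $v\cdot M_t(0)v>0$ and $v\cdot M_t(1)v>0$ for every non-zero $v\ge0$ with $v_t=0$.*

The two theorems differ for the following reason. Under independent events, the sampled payoff says nothing about the decision maker's own luck, so it can safely set the size of his reaction. Under common events, doing so would give more weight to some states of Nature than to others. The extreme payoffs need separate treatment because a strategy that always pays 0, or always pays 1, can differ from the others in only one direction.

**Corollary 1** (Morales, 2002, for continuous rules) *Let $n=1$. Under either condition, an imitative rule is expedient if and only if there are numbers $B(s,t)>0$ such that*

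$$L(s,x,t,y)=\sigma+B(s,t)(x-y)(e_s-e_t)\quad\text{for } s\ne t .$$

**Remark 1** Let $b:[0,1]\to(0,1]$ be any Borel function and let $L=\sigma+b(y)x(e_s-\sigma)$. Under independent events $g=\mathbb E[b(y)]V(\pi)$, so the rule is expedient. Linearity can therefore fail both for the rule and for its expected movement. Under common events, (2) shows that this rule is expedient only if $b$ is constant.

**Remark 2** For $n=2$, deciding expediency is at least as hard as the clique problem. Take a finite graph and assign each sampled individual to a vertex. Under common events let the vertices be the strategies. Under independent events let them be intervals that partition the payoff range. Put $a=1$ if the two individuals are adjacent, and $a=0$ otherwise. Motzkin and Straus (1965) proved that two independent, identically distributed vertices are adjacent with maximal probability $1-1/\omega$, where $\omega$ is the size of a largest clique. For $k\ge2$ and $\varepsilon=\min_s\sigma_s$, the rule $\sigma+\varepsilon(1-1/k-a)x(e_s-\sigma)$ has gain $\varepsilon(1-1/k-\mathbb Ea)V(\pi)$. It is therefore expedient exactly when $\omega<k$.

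## 5 The Speed of Expedient Rules

We now measure the gain of a rule against that of Cross' rule.

**Definition 6** *The* speed *of a rule is the supremum of $g/V(\pi)$ over all non-trivial environments and all population states.*

Following Börgers et al. (2004), call a rule *monotone* if the total probability of the best strategies rises in expectation, for every non-trivial environment and every population state.

**Proposition 5** *(a) For $n=1$, under either condition, an expedient imitative rule has speed at most 1.*

*(b) For $n=0$, an expedient rule has speed at most 2. The bound is attained with two equally likely strategies.*

*(c) Under the Common Events Condition, for every $n$, a monotone rule has speed at most 2.*

Morales' rules thus never outperform a rule that disregards the population. Under common events, monotone rules obey the bound for an isolated individual, however large the sample. Expedient rules can do much more. Let $\lambda_C(n)$ and $\lambda_I(n)$ be the suprema of the speed over all finite $S$, all $\sigma$ satisfying Assumption 1 and all expedient rules, under common and independent events respectively.

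**Theorem 3** *For every $n\ge1$,*

$$\frac{n^2}{16}\le\lambda_C(n)\le16n^2,\qquad\quad \frac{2^n}{4\sqrt n}\le\lambda_I(n)\le10^5\,n^8\,2^n .$$

*The lower bound on $\lambda_I(n)$ already holds with two strategies.*

It may be surprising that $n$ observations yield a factor $n^2$. By Proposition 3, a rule can react strongly to strategy $s$ only if the population plays it. The expected reaction is a polynomial of degree $n$ in $\theta$, which expediency keeps bounded. A bounded polynomial of this degree can rise from zero to its maximum while $\theta_s$ moves by about $1/n^2$, and no faster. So the rule can exploit about $n^2$ strategies at once, although any one sample shows at most $n$ of them.

Under independent events the sample carries evidence of a different kind. Suppose that all sampled users of one strategy succeed and all users of another fail. If both groups are large and the strategies are equally good, this is exponentially unlikely. An unbiased rule can then multiply a small probability by an exponential factor. Under common events the same observation is just one state of Nature.

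## 6 Conclusion

In Morales' model, expediency can be characterised without continuity and without the imitative assumption. Under common events the characterisation extends to every sample size. The imitative assumption turns out to hide the difference between common and independent events. Without it they admit different rules, and the greatest attainable speed grows quadratically with the sample in one case and exponentially in the other.

Two questions remain. Under independent events with $n\ge2$ we have bounded the speed of all expedient rules but have not characterised them, and Remark 2 limits how simple an answer can be. Also, speed is a best-case measure, and Theorem 3 optimises over the initial behaviour. The greatest speed for a given $\sigma$ is not determined here.

## 7 Appendix

**Proof of Proposition 1.** Let $P$ be trivial and fix $\theta$. For non-constant $z\in[0,1]^S$ and $0<p\le1$, the environment $P_p=(1-p)P+p\delta_z$ is non-trivial, and its gain is $p\,z\cdot f(P_p)>0$. Under either condition $f(P_p)$ is a polynomial in $p$. Dividing by $p$ and letting $p\to0$ gives $z\cdot f(P)\ge0$. The choices $z=e_r$ and $z=\mathbf 1-e_r$ give $f_r(P)=0$. ■

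**Proof of Proposition 2.** Put $F_t(z)=\sum_s\sigma_sL(s,z_s,t,z_t)-\sigma$, so that $f=\sum_t\theta^t\,\mathbb EF_t(X)$.

*Sufficiency:* Formula (2) gives $F_t(z)=M_tz$. Hence $f=M(\theta)\pi$, which vanishes for constant $\pi$.

*Necessity:* In a trivial environment, $f$ is a homogeneous polynomial in $\theta$ that vanishes on the simplex, so its coefficients vanish. By Assumption 2, samples with the same monomial $\theta^t$ have the same $F_t$. Thus $\mathbb EF_t(X)=0$ for every $t$ and every trivial environment.

For any $P$, the environment $\frac12P+\frac12\delta_{\mathbf 1-\pi}$ is trivial. Hence $\mathbb EF_t(X)=-F_t(\mathbf 1-\pi)$. Applying this also to $\delta_\pi$ gives $\mathbb EF_t(X)=F_t(\pi)$ for every $P$, so $F_t$ is affine. It vanishes at $0$ and at $\mathbf 1$, and its coordinates sum to zero. Therefore $F_t(z)=M_tz$ with $M_t$ balanced.

Define $A_{s,t}$ by (2). Then $\sum_s\sigma_sA_{s,t}=0$, and $A_{s,t}$ depends only on $(z_s,z_t)$. If $s\in T(t)$, then $z_s$ is a coordinate of $z_t$. If $s\notin T(t)$, no other term of this sum involves $z_s$, so $A_{s,t}$ does not depend on $z_s$ either. ■

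**Proof of Proposition 3.** Fix $t$ and write $M=M_t$, $T=T(t)$. Let $M^+$ and $M^-$ be the entrywise positive and negative parts of $M$. In each row and each column they have equal sums.

*Necessity:* We have $\sigma+Mz\ge0$ for all $z\in[0,1]^S$. Minimising coordinate $r$ over $z$ gives $\sum_sM^-(r,s)\le\sigma_r$, which is the row condition. For $s\notin T$, varying $z_s$ from 0 to 1 in (2) shows that $Me_s/\sigma_s$ is a difference of two probability vectors. This gives the column condition.

*Sufficiency:* For $s\notin T$ let $W_s=z_sM^+e_s+(1-z_s)M^-e_s$, and for $s\in T$ let $W_s=0$. Each $W_s$ is non-negative, with a total mass $c_s\le\sigma_s$ that does not depend on $z$. Let

$$R=\sigma+\sum_{s\in T}z_sMe_s-\sum_{s\notin T}M^-e_s .$$

This vector depends only on $z_t$. It is non-negative by the row condition, and its mass is $\rho=\sum_s(\sigma_s-c_s)$. Define

$$\sigma_sL(s,z_s,t,z_t)=W_s+\frac{\sigma_s-c_s}{\rho}R,$$

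omitting the last term if $\rho=0$. At observations that cannot occur, put $L=\sigma$. Then $L$ is a learning rule and $F_t(z)=\sum_sW_s+R-\sigma=Mz$. As in the previous proof, $L$ has the form (2). ■

**Proof of Theorem 1.** By Propositions 1 and 2, form (2) is necessary. Given that form, $g=\pi\cdot M(\theta)\pi$. Every non-constant vector becomes the mean vector of a non-trivial environment after positive scaling and addition of a constant. So expediency is equivalent to definiteness of every $M(\theta)$. For $n=1$, these matrices are the convex combinations of the $M_t$. ■

**Proof of Proposition 4.** Since $f$ is linear in $\theta$, it suffices to consider $\theta=e_t$. Put $G(x,y)=\sum_s\sigma_sL(s,x,t,y)-\sigma$. If all strategies have the same payoff distribution $\nu$, then $f=\iint G\,d\nu\,d\nu$.

*Sufficiency:* By (ii), $G$ is antisymmetric. Hence $f=0$ when all strategies have distribution $\mu_t$. Now change the distribution of each $s\ne t$ to $\mu_s$. The sample is unaffected, so by (i) the change for $s$ adds $(\pi_s-\pi_t)\int M_t(y)e_s\,d\mu_t(y)$ to $f$. Summing gives (4), which vanishes for constant $\pi$.

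*Necessity:* The choice $\nu=\delta_x$ gives $G(x,x)=0$. The choice $\nu=\frac12(\delta_x+\delta_y)$ then gives (ii).

For (i), fix $s\ne t$ and give all other strategies a distribution $\nu$ with mean $c\in(0,1)$. Let $\phi(x)=\int L(s,x,t,y)\,d\nu(y)$. By unbiasedness, $\int\phi\,d\mu_s$ is the same for all $\mu_s$ with mean $c$. Given $x$, choose $\varepsilon>0$ so small that $w=(c-\varepsilon x)/(1-\varepsilon)\in[0,1]$. Comparing

$$\varepsilon\delta_x+(1-\varepsilon)\delta_w\quad\text{with}\quad\varepsilon\big(x\delta_1+(1-x)\delta_0\big)+(1-\varepsilon)\delta_w$$

shows that $\phi(x)=x\phi(1)+(1-x)\phi(0)$. Taking $\nu=\delta_{1/2}$, and then $\nu=\frac12(\delta_{1/2}+\delta_y)$, proves (i) for every $y\in[0,1]$. ■

**Proof of Theorem 2.** By Propositions 1 and 4 we may assume (i) and (ii). By linearity we may take $\theta=e_t$. Then $g=\pi\cdot\bar M\pi$, where $\bar M=\int M_t\,d\mu_t$. For fixed $\mu_t$, the means $\pi_s$ with $s\ne t$ range freely over $[0,1]$.

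If $\mu_t=\delta_0$, the non-constant vectors $\pi$ are, up to scale, the vectors $v$ in (v). If $\mu_t=\delta_1$, the same is true of $\mathbf 1-\pi$. Positivity of $g$ in these two cases is thus equivalent to (v).

For any other $\mu_t$ we have $0<\pi_t<1$, and $\pi-\pi_t\mathbf 1$ takes every direction with zero $t$-coordinate. Positivity of $g$ then means that $\bar M$ is definite. It remains to show that this holds for all such $\mu_t$ exactly when (iii) and (iv) hold.

*Necessity:* The choice $\mu_t=\delta_y$ gives (iii). The choice $\mu_t=p\delta_1+(1-p)\delta_0$, with $p\to0$, $p\to1$ and $p=\frac12$, gives (iv).

*Sufficiency:* For non-constant $v$, the function $v\cdot M_t(y)v$ is non-negative on $[0,1]$, positive on $(0,1)$, and positive at one endpoint at least. Either $\mu_t$ gives positive mass to $(0,1)$, or it gives positive mass to both endpoints. In both cases the integral is positive. ■

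**Proof of Corollary 1.** An imitative rule equals $\sigma$ when $s=t$, and equals $\sigma+D_{st}(x,y)(e_s-e_t)$ for some function $D_{st}$ when $s\ne t$. Suppose it is unbiased. Under common events, $\sigma_sD_{st}(z_s,z_t)=(M_tz)_s$ is linear and vanishes on constant vectors. Under independent events, coordinate $s$ of (ii) shows that $D_{st}$ is antisymmetric, so by (i) it is affine in each argument. In both cases $D_{st}=B(s,t)(x-y)$.

Conversely, for a rule of this form, under either condition,

$$g=\sum_t\theta_t\sum_{s\ne t}\sigma_sB(s,t)(\pi_s-\pi_t)^2. \tag{5}$$

This is positive for all $\theta$ and all non-constant $\pi$ exactly when every $B(s,t)>0$. ■

The remaining proofs use the dual norms $\|v\|^2=\sum_s\sigma_sv_s^2$ and $\|w\|_*^2=\sum_sw_s^2/\sigma_s$, and the maximum norm $|v|_\infty$. Note that $V(v)\le\|v\|^2$, with equality when $\sigma\cdot v=0$. We need two classical inequalities.

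*Schur's test.* If $\sum_s|M(r,s)|\le a\sigma_r$ for all $r$ and $\sum_r|M(r,s)|\le b\sigma_s$ for all $s$, then $\|Mv\|_*\le\sqrt{ab}\,\|v\|$. Indeed, Cauchy–Schwarz gives $(Mv)_r^2/\sigma_r\le a\sum_s|M(r,s)|v_s^2$, and we sum over $r$.

*Markov's inequality* (see Borwein and Erdélyi, 1995, Chapter 5). On an interval of length $\ell$, a real polynomial $\psi$ of degree at most $k$ satisfies $\max|\psi'|\le(2k^2/\ell)\max|\psi|$. Applying linear functionals extends this to polynomials with values in a normed space. If $\psi$ maps $[0,1]$ into $[0,b]$, then subtracting $b/2$ gives $|\psi'|\le k^2b$.

**Proof of Proposition 5.** (a) At $x=1$, $y=0$, tomorrow's probability of $t$ is $\sigma_t-B(s,t)$. So $B(s,t)\le\sigma_t$, and by (1) each inner sum in (5) is at most $V(\pi)$.

(b) For $n=0$ the two conditions coincide and (3) constrains all columns. Schur's test, applied to $v=\pi-(\sigma\cdot\pi)\mathbf 1$, gives $g=v\cdot Mv\le2V(\pi)$. With two equally likely strategies, the rule that repeats today's strategy with probability $x$ has $g=\frac12(\pi_1-\pi_2)^2=2V(\pi)$.

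(c) Take $z=e_r$ in the proof of Proposition 1. Monotonicity gives $f_r(P)\ge0$ for every $r$, so the rule is unbiased and $f=M(\theta)\pi$. For $r\ne s$, let $\pi_r=1$ and $\pi_s=0$, and let all other means increase to 1. Since $f_r>0$, the limit gives $M(\theta)(r,s)\le0$. The absolute sums of column $s$ and of row $s$ therefore both equal $2M(\theta)(s,s)$, which is at most $2\sigma_s$ by (3). Schur's test applies as in (b). ■

**Proof of Theorem 3.** We prove the four inequalities in turn.

***Common events, upper bound.*** Let $L$ be expedient, with speed $\lambda$. The matrices $M(\theta)$ are balanced and bounded, so $\lambda<\infty$.

*Step 1: A bound on each column.* Fix $\theta$, and write $M=M(\theta)$ and $Q=\frac12(M+M^{\top})$. Row $r$ of $M$ has sum zero and absolute sum at most $2\sigma_r$, so $|M(r,s)|\le\sigma_r$. The matrix $Q$ is semidefinite, with $v\cdot Qv\le\lambda\|v\|^2$ and $Q(s,s)\le\sigma_s$. Cauchy–Schwarz for $Q$ gives $|v\cdot Qe_s|\le\sqrt{\lambda\sigma_s}\,\|v\|$, that is, $\|Qe_s\|_*\le\sqrt{\lambda\sigma_s}$. Hence

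$$\|Me_s\|_*^2=\sum_r\frac{M(r,s)\,[2Q(r,s)-M(s,r)]}{\sigma_r}\le2\sqrt{\lambda\sigma_s}\,\|Me_s\|_*+2\sigma_s .$$

Solving this inequality gives, for all $\theta$ and $s$,

$$\|M(\theta)e_s\|_*\le\kappa\sqrt{\sigma_s},\qquad\kappa=2\sqrt{\lambda+2}. \tag{6}$$

*Step 2: Removing a strategy from the population.* Fix $\theta$. Call $s$ *scarce* if $\theta_s<1/(2n^2)$, and in that case let $\theta^{(s)}$ be $\theta$ conditioned on $S\setminus\{s\}$. Let $\widetilde M$ have column $M(\theta^{(s)})e_s$ for each scarce $s$, and zero columns otherwise.

By (3), column $s$ of $\widetilde M$ has absolute sum at most $2\sigma_s$. A scarce strategy is missing from the sample with probability $(1-\theta_s)^n\ge\frac12$. So $|\widetilde M(r,s)|\le2\sum_t\theta^t|M_t(r,s)|$, and row $r$ has absolute sum at most $4\sigma_r$. By Schur's test, $\|\widetilde Mv\|_*\le\sqrt8\,\|v\|$.

For scarce $s$, the polynomial $p\mapsto M((1-p)\theta^{(s)}+pe_s)e_s$ has degree at most $n$ and obeys (6) on $[0,1]$. It equals $\widetilde Me_s$ at $p=0$ and $M(\theta)e_s$ at $p=\theta_s$. Markov's inequality for scarce $s$, and (6) for the others, give

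$$\|(M(\theta)-\widetilde M)e_s\|_*\le\kappa\sqrt{\sigma_s}\,\min\{1,2n^2\theta_s\}\le\kappa\sqrt{2n^2\theta_s\sigma_s}.$$

By the triangle inequality and Cauchy–Schwarz, $\|(M(\theta)-\widetilde M)v\|_*\le\sqrt2\,n\kappa\|v\|$. Adding the two bounds and taking the supremum over $\theta$ and $v$,

$$\lambda\le\sqrt8+2\sqrt2\,n\sqrt{\lambda+2}\le3+\frac{\lambda+2}{2}+4n^2 .$$

Thus $\lambda\le8n^2+8\le16n^2$.

***Common events, lower bound.*** For $n\le5$, the rule of speed 2 in Proposition 5(b), which ignores the sample, suffices. Let $n\ge6$, $d=\lfloor n/2\rfloor$ and $k=\lfloor d^2/2\rfloor$. Then $k\ge((n-1)^2-4)/8\ge n^2/16$. We show that $\lambda_C(n)\ge k$.

Put $\alpha=(\arccos0)/d$ and $c=\cos\alpha$. The shifted Chebyshev polynomial

$$\phi(p)=\cos\big(d\arccos(c-(1+c)p)\big)$$

has degree $d$. It satisfies $|\phi|\le1$ on $[0,1]$, $\phi(0)=0$ and $\phi(p_0)=-1$, where

$$p_0=\frac{\cos\alpha-\cos2\alpha}{1+c}=\frac{(1-c)(1+2c)}{1+c}\le\frac34\alpha^2<\frac2{d^2}.$$

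In particular $kp_0\le1$.

Let $S=\{0,1,\dots,k\}$. For $1\le i<j\le k$, the product $\phi(\theta_i)\phi(\theta_j)$ is a linear combination of monomials $\theta_i^a\theta_j^b$ with $a,b\ge1$ and $a+b\le n$. Such a monomial is the probability that the first $a$ sampled strategies are $i$ and the next $b$ are $j$. Take the same combination of the indicators of these events and average it over all orderings of $t$. This gives a symmetric function $h_{ij}$ with

$$\sum_t\theta^th_{ij}(t)=\phi(\theta_i)\phi(\theta_j),\qquad h_{ij}(t)=0\ \text{ if } j\notin T(t).$$

Fix $\gamma\in(0,1)$. For small $\varepsilon>0$, let $\sigma_j=\varepsilon^{2j}$ for $j\ge1$, and give the remaining probability to strategy 0. With $\xi_j=e_j-e_0$, define the balanced matrices

$$M_t=\gamma\sum_{j=1}^k\sigma_j\,\xi_j\xi_j^{\top}+2\gamma^2\sum_{1\le i<j\le k}\sqrt{\sigma_i\sigma_j}\;h_{ij}(t)\,\xi_i\xi_j^{\top}.$$

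The functions $h_{ij}$ do not depend on $\varepsilon$. Hence row $i\ge1$ has absolute sum at most $\sigma_i(2\gamma+O(\varepsilon))$. A column $j\ge1$ with $j\notin T(t)$ has absolute sum $2\gamma\sigma_j$. Row 0 and column 0 have absolute sums $O(\varepsilon^2)$, while $\sigma_0\to1$. So (3) holds for small $\varepsilon$, and Proposition 3 provides a rule with these matrices.

Writing $w_j=\sqrt{\sigma_j}(\pi_j-\pi_0)$, its gain is

$$g=\gamma\sum_{j=1}^k\big(1-\gamma\phi(\theta_j)^2\big)w_j^2+\gamma^2\Big(\sum_{j=1}^k\phi(\theta_j)w_j\Big)^2 .$$

This is positive for non-constant $\pi$, so the rule is expedient. Now take $\theta_j=p_0$ and $\pi_j=\varepsilon^{k-j}$ for $j\ge1$, with $\theta_0=1-kp_0$ and $\pi_0=0$. Every $w_j$ equals $\varepsilon^k$, so $g\ge\gamma^2k^2\varepsilon^{2k}$, while $V(\pi)\le\|\pi\|^2=k\varepsilon^{2k}$. The speed is at least $\gamma^2k$. Let $\gamma\to1$.

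***Independent events, lower bound.*** The construction conditions on the total number of successes, as Fisher's exact test does. Let $S=\{0,1\}$ and $\sigma_1=\varepsilon=2^{-n-1}$. For $I\subseteq\{1,\dots,n\}$ put $y^I=\prod_{i\in I}y_i\prod_{i\notin I}(1-y_i)$. These numbers are non-negative and sum to one. Let $J=\{i:t_i=1\}$ and

$$W=1+\sum_{I:\,|I|=|J|}(y^J-y^I).$$

Since $0\le W\le1+2^n$, giving probability $\varepsilon W$ to strategy 1 defines a rule. If $|I|=|J|$ and $|J\setminus I|=j$, then

$$\mathbb E[y^J-y^I\mid t]=\pi_1^{|J|-j}(1-\pi_0)^{n-|J|-j}\Big[\big(\pi_1(1-\pi_0)\big)^j-\big(\pi_0(1-\pi_1)\big)^j\Big].$$

This is zero or has the sign of $\pi_1-\pi_0$. The rule therefore has gain $\varepsilon(\mathbb EW-1)(\pi_1-\pi_0)\ge0$, and its average with Cross' rule is expedient.

Take $\pi_1=1$, $\pi_0=0$ and $\theta=(\frac12,\frac12)$. Then $W=\binom n{|J|}$, so $\mathbb EW=2^{-n}\binom{2n}n\ge2^n/(2\sqrt n)\ge1$. Since $V(\pi)=\varepsilon(1-\varepsilon)$, the averaged rule has

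$$\frac g{V(\pi)}=\frac12\Big(\frac{\mathbb EW-1}{1-\varepsilon}+1\Big)\ge\frac{\mathbb EW}2\ge\frac{2^n}{4\sqrt n}.$$

***Independent events, upper bound.*** Let $L$ be expedient. By Proposition 1 it is unbiased, and $g\ge0$ in all environments. Only the marginals $\mu=(\mu_s)$ matter, so we identify an environment with them. Put

$$q=n+1,\qquad K=2^q,\qquad\tau=\frac1{4q^2},\qquad\Gamma=\frac{q^2K}\tau=4q^42^q .$$

Write $v=\pi-(\sigma\cdot\pi)\mathbf 1$ and $V=V(\pi)=\|v\|^2$. In Steps 1 to 4 we fix a population state whose support has at most $N$ elements, and prove that in every environment

$$g\le67N\Gamma V. \tag{7}$$

Step 5 removes the dependence on $N$.

*Step 1: Perturbing an environment.* For any $\mu$, the distributions $\tilde\mu_s=\frac12(\mu_s+\delta_{1-\pi_s})$ form a trivial environment, and $\mu_s\le2\tilde\mu_s$. An observation involves $q$ independent payoffs, and $L\ge0$. Unbiasedness at $\tilde\mu$ therefore gives

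$$0\le\sigma_r+f_r(\mu)\le K\sigma_r . \tag{8}$$

Call $\mu$ *interior* if all its means lie in $[\tau,1-\tau]$. For interior $\mu$ and $d\in\mathbb R^S$ with $|d|_\infty\le\tau$, let $\mu^d_s=(1-a_s)\mu_s+a_s\nu_s$. Here $\nu_s=\delta_1$ and $a_s=d_s/(1-\pi_s)$ if $d_s\ge0$, while $\nu_s=\delta_0$ and $a_s=-d_s/\pi_s$ otherwise. Then $\mu^d$ has mean vector $\pi+d$, and $0\le a_s\le|d_s|/\tau\le1$. We claim that

$$|f_r(\mu^d)-f_r(\mu)|\le\Gamma\sigma_r|d|_\infty, \tag{9}$$

$$\|f(\mu^d)-f(\mu)\|_*\le\Gamma\|d\|\quad\text{if } d \text{ vanishes on the support of }\theta. \tag{10}$$

For (9), we may assume $a=\max_sa_s>0$. Replace each weight $a_s$ by $pa_s/a$, with $p\in[0,1]$. Along this path, $\sigma_r+f_r$ is a polynomial of degree at most $q$ with values in $[0,K\sigma_r]$. By Markov's inequality it changes by at most $q^2K\sigma_ra$ between $p=0$ and $p=a$. This proves (9).

For (10), let $\mu'$ be obtained from $\mu$ by replacing $\mu_s$ with $\nu_s$ for every $s$ outside the support of $\theta$. The sample has the same distribution under $\mu$, $\mu'$ and $\mu^d$. Let $\ell_s$ and $\ell'_s$ be the expectations of $L$, given that the decision maker plays $s$, under $\mu$ and $\mu'$. Then

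$$f(\mu^d)-f(\mu)=\sum_sa_s\sigma_s(\ell'_s-\ell_s).$$

The matrix with columns $\sigma_s(\ell'_s-\ell_s)$ has absolute column sums at most $2\sigma_s$. By (8), its absolute row sums are at most $2K\sigma_r$. Schur's test bounds the norm in (10) by $2\sqrt K\,\|d\|/\tau\le\Gamma\|d\|$.

*Step 2: Reduction to interior environments.* Let $\lambda/2$ be the supremum of $g/V$ over non-trivial interior environments, for the fixed $\theta$. For interior $\mu$ we have $|f_r|\le\Gamma\sigma_r|v|_\infty$. This follows from (9) with $d=-v$ if $|v|_\infty\le\tau$, and from (8) otherwise. Hence $g\le\Gamma|v|_\infty^2\le\Gamma V/\min_s\sigma_s$, and $\lambda$ is finite.

Now let $\mu$ be arbitrary. Let $\psi(p)$ be the product of $v$ with the expected movement in the environment $((1-p)\mu_s+p\delta_{1/2})_s$. In that environment the gain of $L$ is $(1-p)\psi(p)$ and the gain of Cross' rule is $(1-p)^2V$. It is interior for $p\ge2\tau$. So $\psi$ is a polynomial of degree at most $q$ that is non-negative on $[0,1]$ and at most $\lambda V/2$ on $[2\tau,1]$. Markov's inequality gives

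$$\max\psi\le\tfrac12\lambda V+2\tau q^2\max\psi=\tfrac12\lambda V+\tfrac12\max\psi .$$

Since $g(\mu)=\psi(0)$, we obtain

$$g\le\lambda V\quad\text{in every environment.} \tag{11}$$

*Step 3: Strategies outside the population.* Let $\mu$ be interior and put $u_s=f_s(\mu)/\sigma_s$. By (8), $|u|_\infty\le K$. Let $U^2=\sum_{s:\theta_s=0}\sigma_su_s^2$. Choose $d_s=-u_s/(2\Gamma)$ where $\theta_s=0$, and $d_s=0$ elsewhere. Then $|d|_\infty\le\tau$ and $\|d\|=U/(2\Gamma)$. By (10) and (11),

$$0\le(v+d)\cdot f(\mu^d)\le\lambda V-\frac{U^2}{2\Gamma}+\Big(\sqrt V+\frac U{2\Gamma}\Big)\frac U2 .$$

As $U\sqrt V/2\le U^2/(8\Gamma)+\Gamma V/2$, it follows that

$$U^2\le8\Gamma(\lambda+\Gamma/2)V. \tag{12}$$

*Step 4: Strategies inside the population.* Keep $\mu$ interior and fix $s$ with $u_s\ne0$. Let $\zeta$ be the sign of $u_s$, and let $\eta=|u_s|/(4\Gamma)\le\tau/2$. Put $w_r=v_r$ if $|v_r|>\eta$, and $w_r=0$ otherwise. Let $f'$ and $f''$ be the expected movements in $\mu^d$ for $d=w-v$ and for $d=w-v-\eta\zeta e_s$, respectively. These two perturbations have maximum norms at most $\eta$ and $2\eta$.

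By (11), $w\cdot f'\le\lambda V(w)\le\lambda V$. By (9), $|f''_r-f'_r|\le3\Gamma\eta\sigma_r$ for every $r$, and $\zeta f''_s\ge\sigma_s|u_s|/2$. Also $\eta|w_r|\le v_r^2$. Therefore

$$0\le(w-\eta\zeta e_s)\cdot f''\le\lambda V+3\Gamma V-\frac{\sigma_su_s^2}{8\Gamma}.$$

So $\sigma_su_s^2\le8\Gamma(\lambda+3\Gamma)V$, which also holds if $u_s=0$. Summing over the support of $\theta$ and adding (12) gives $\|u\|^2\le16N\Gamma(\lambda+3\Gamma)V$.

Now $g\le\sqrt V\,\|u\|$. Taking the supremum of $g/V$ over non-trivial interior environments yields $\lambda^2\le64N\Gamma(\lambda+3\Gamma)$. Hence $\lambda\le67N\Gamma$, and (11) gives (7).

*Step 5: Arbitrary population states.* We interpolate in $1/N$. The device is borrowed from the polynomial method, as used by Zhandry (2012) for distributions with small range and by Chen, Garza-Vargas, Tropp and van Handel (2024) for random matrices.

Fix $\mu$ and $\theta$, and regard $g$ as a function of the population state. Let $\hat\theta_N$ be the empirical distribution of $N$ independent draws from $\theta$. Sampling $n$ individuals from $\hat\theta_N$ amounts to choosing $n$ independent uniform indices in $\{1,\dots,N\}$. Equalities among the indices partition the sample. A given partition with $b$ blocks has probability

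$$\frac{N(N-1)\cdots(N-b+1)}{N^n}=p^{\,n-b}\prod_{i=1}^{b-1}(1-ip),\qquad p=\frac1N .$$

Given the partition, the strategies of the blocks are independent draws from $\theta$, so the conditional expected gain does not depend on $N$. Thus $\mathbb E\,g(\hat\theta_N)=h(1/N)$ for a polynomial $h$ of degree at most $n-1$. At $p=0$ only the partition into singletons contributes, so $h(0)=g(\theta)$.

Let $H(p)=ph(p)$. By (7), $|H(1/N)|\le67\Gamma V$ for all $N$. Put $N_0=2n^2$, and let $\bar H$ be the maximum of $|H|$ on $[0,1/N_0]$. Markov's inequality gives $|H'|\le N_0^2\bar H$ on this interval. Each of its points is within $1/(2N_0^2)$ of some $1/N$ with $N\ge N_0$. Hence $\bar H\le67\Gamma V+\bar H/2$, and

$$g(\theta)=H'(0)\le134N_0^2\,\Gamma V=2144\,n^4(n+1)^42^{n+1}V\le10^5n^82^nV .\qquad■$$
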